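# Block-Diagonal Structure beyond the GCD: The Euclidean Algorithm Determines the Minimum of the Spectral Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

To separate $k$ latent tasks and $T$ output tasks into $K$ groups, one can minimize the sum of the $K$ smallest Laplacian eigenvalues of an assignment matrix with uniform marginals. However, no such matrix has more than $\gcd(k,T)$ blocks, so the intended value zero is usually out of reach. We ask how small the regularizer can actually be. We determine its minimum up to absolute constants for every triple $(k,T,K)$, by an explicit formula in the remainders of the Euclidean algorithm, and we construct assignments of this quality. The lower bound comes from an isoperimetric inequality for eigenvalue sums that holds on all weighted graphs and has an exact threshold in the set size. For fixed $K$ and almost all coprime sizes, we further prove that the minimum is asymptotic to $c_K/(2kT(k+T)\log k)$. Here $c_K$ is the value of an extremal problem on metric trees, and $c_2=\pi^2$.

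## 1 Introduction

Latent task models express each of $T$ predictors as a combination of $k$ shared basis predictors [Kumar and Daumé III, 2012]. To keep unrelated tasks apart, [Yang et al., 2019] push the coefficients toward a matrix with $K$ diagonal blocks. Their matrix lies in the transportation polytope with uniform marginals. Their regularizer is the sum of the $K$ smallest eigenvalues of its bipartite Laplacian, which vanishes exactly when there are at least $K$ blocks.

These two choices interact arithmetically. A block with $k'$ rows and $T'$ columns must satisfy $k'/k=T'/T$, so there are at most $\gcd(k,T)$ blocks. The School benchmark in that paper has $T=139$, a prime, so even two blocks are impossible for every $k<T$. This raises a question that, to our knowledge, has not been studied: *what is the minimum of the regularizer when the blocks cannot exist?*

Earlier work approaches this question from two directions. The first concerns supports. [Loukaki, 2022] and [Etkind and Lev, 2022] show that the sparsest feasible matrix has $k+T-\gcd(k,T)$ nonzero entries. The gcd obstruction appears there, but eigenvalues do not. The second direction bounds eigenvalues of general graphs. [Friedman, 1996] minimizes each Laplacian eigenvalue over connected unweighted graphs, and [Lyons and Oveis Gharan, 2018] obtain sharp orders for random walks by spectral embedding. For coprime sizes, Friedman's theorem applied at the vertices of the polytope gives a lower bound of order $K^3/(kT^3)$. We shall see that this can be too small by a factor of order $T$. Isoperimetric methods [Chung et al., 2000, Lee et al., 2014] use more information. However, the versions we know assume a regular profile, or lose a constant factor in the set size, or lose a factor growing with $K$. Our profile is highly irregular, and none of these losses is affordable.

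We close this gap with three results. Theorem 1 is an isoperimetric inequality for eigenvalue sums without these losses. Theorem 2 gives the order of the minimum for all $(k,T,K)$. Theorem 3 gives its leading constant for typical coprime sizes. Diophantine spectral gaps are known for a particular card shuffle [Angel et al., 2008], whereas here arithmetic governs an optimum over a whole polytope, at every index $K$.

## 2 The Minimum of the Block-Diagonal Regularizer

**Notations** Throughout, $2\le K\le k\le T$, $\alpha=T/k$ and $g=\gcd(k,T)$. Eigenvalues are listed in *increasing* order, $\lambda_1\le\lambda_2\le\cdots$. We write $\{x\}$ for the fractional part of $x$, $\|x\|$ for its distance to $\mathbb Z$, and $|\cdot|$ for Euclidean norm or length. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Finally,
$$\phi_s=\{s\alpha\}(1-\{s\alpha\}),\qquad\text{so that}\qquad \tfrac12\|s\alpha\|\le\phi_s\le\|s\alpha\|.$$

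### 2.1 Problem Formulation

Let $\Pi$ be the set of nonnegative $k\times T$ matrices with row sums $1/k$ and column sums $1/T$.

**Definition 1** (Minimum of the regularizer). *For $S\in\Pi$, put*
$$\Delta(S)=\begin{bmatrix}I_k/k&-S\\-S^\top&I_T/T\end{bmatrix},\qquad \Omega_K(S)=\sum_{j=1}^K\lambda_j(\Delta(S)),\qquad \omega_K(k,T)=\min_{S\in\Pi}\Omega_K(S).$$

By Ky Fan's principle, the sum of the $K$ smallest eigenvalues of a symmetric matrix $B$ is the minimum of $\sum_{u\le K}f_u^\top Bf_u$ over orthonormal families. Hence $\Omega_K$ is concave.

We first eliminate the output tasks. Let $A=TS$, which has row sums $\alpha$ and column sums $1$, and let $M(S)=\alpha I-AA^\top$. This is the Laplacian of a graph on the $k$ rows, with weights $w_{ii'}=\sum_jA_{ij}A_{i'j}$.

**Proposition 1.** *For every $S\in\Pi$, with $M=M(S)$:*

*(a) $f^\top Mf=\min_{h\in\mathbb R^T}\sum_{i,j}A_{ij}(f_i-h_j)^2$. This is the sum of the variances of $f$ under the columns of $A$.*

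*(b) For $j\le k$, the number $T\lambda_j(\Delta(S))$ is the root $x\in[0,1]$ of $x(1+\alpha-x)=\lambda_j(M)$.*

*(c) The edges leaving any set of $s$ rows have total weight at least $\phi_s$.*

See Appendix A.1 for the proof. Part (c) is where arithmetic enters: $s$ latent tasks can be nearly isolated only if $s\alpha$ is nearly an integer.

### 2.2 Optimization

**Two groups.** The *staircase* is the north-west corner assignment
$$A_{ij}=\big|[(i-1)\alpha,i\alpha]\cap[j-1,j]\big|.$$
Since $\alpha\ge1$, each of its columns meets at most two rows. Its graph on the rows is therefore the path with weights $\phi_1,\dots,\phi_{k-1}$. The next statement is a form of the classical optimality of monotone couplings on the line.

**Proposition 2.** *The staircase minimizes $\Omega_2$. If $T\equiv\pm1\pmod k$, then its matrix $M$ has eigenvalues $j(j-1)/k^2$ for $1\le j\le k$, and*
$$\omega_2(k,T)=\frac{k+T-\sqrt{(k+T)^2-8}}{2kT}.$$

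See Appendix A.2 for the proof.

**More groups.** For larger $K$ we combine $K$ initial pieces of the staircase, which we call *legs*. This adapts the extremal stars of [Friedman, 1996] to the marginal constraints. Define
$$\Lambda(\ell)=\min\Big\{\sum_{s=1}^{\ell}\phi_s(f_s-f_{s+1})^2:\ \sum_{s=1}^\ell f_s^2=1,\ f_{\ell+1}=0\Big\}.$$

**Proposition 3.** *If $\ell_1,\dots,\ell_K$ are positive integers with sum at most $k$, then some $S\in\Pi$ satisfies*
$$\sum_{j=1}^K\lambda_j(M(S))\le2\sum_{u=1}^K\Lambda(\ell_u).$$

Appendix A.3 gives the construction.

### 2.3 Theoretical Analysis

To show that suitable legs are optimal up to a constant, we use the following general inequality.

**Theorem 1** (Isoperimetry and eigenvalue sums). *Let $M$ be the Laplacian of any graph on $k$ vertices with nonnegative weights, and let $\ell\in(1,k]$ be real. Suppose that, for each integer $1\le s<\ell$, every set of $s$ vertices has cut weight at least $\gamma_s>0$. Then*
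$$\sum_{j=1}^K\lambda_j(M)\ \ge\ \frac{K-k/\ell}{8H(\ell)},\qquad\text{where}\quad H(\ell)=\sum_{1\le s<\ell}\frac{s(1-s/\ell)}{\gamma_s}.$$

See Appendix B.1 for the proof. The threshold $k/\ell$ cannot be lowered, as a disjoint union of connected graphs on $\ell$ vertices shows.

Now run the Euclidean algorithm:
$$r_0=k,\qquad r_1=T\bmod k,\qquad r_{i+1}=r_{i-1}\bmod r_i,$$
ending with $r_n=g$ and $r_{n+1}=0$. Put $\psi=0$ on $(0,g]$, and
$$\psi(x)=\frac{x^2}{x/r_{i+1}+\log(k/r_i)}\qquad\text{for } r_{i+1}<x\le r_i,\quad 0\le i<n.$$

**Theorem 2** (Order of the minimum). *For all $2\le K\le k\le T$,*
$$\omega_K(k,T)\ \asymp\ \frac1{kT^2}\sum_{j=1}^K\psi(j).$$

See Appendix B.2 for the proof, which specifies the leg lengths. It thus gives an explicit constant-factor approximation for this concave minimization problem.

For typical sizes we can identify the leading constant. The eigenvalues $\lambda_j(\Gamma)$ of a finite metric tree $\Gamma$ are those of the form $\int_\Gamma|u'|^2$ on continuous, edgewise $H^1$ functions in $L^2(\Gamma)$. Let
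$$c_K=\inf\Big\{\sum_{j=1}^K\lambda_j(\Gamma):\ \Gamma\text{ has total length }1\Big\}.$$
[Friedlander, 2005] proves that $\lambda_j(\Gamma)\ge(j\pi/2)^2$ for $j\ge2$ when the total length is $1$. Together with the equilateral $K$-star, this gives
$$\frac{\pi^2}4\sum_{j=2}^Kj^2\le c_K\le\frac{\pi^2}4K^2(K-1),\qquad\text{and so}\quad c_2=\pi^2.$$

For coprime $k,T$, let $\bar T$ be the inverse of $T$ modulo $k$. Call a sequence of coprime pairs with $k\to\infty$ *generic* if $\log\|h\bar T/k\|=o(\log k)$ for each fixed integer $h\ge1$.

This covers almost all coprime residues of $T$ modulo $k$. Indeed, at most $2\delta k+h$ residues $\bar T$ satisfy $\|h\bar T/k\|<\delta$. Taking $\delta=\log^{-2}k$ and all $h\le\sqrt{\log k}$ excludes $O(k/\log^{3/2}k)$ residues, while $\gtrsim k/\log\log k$ residues are coprime to $k$.

**Theorem 3** (Sharp asymptotics). *For fixed $K$, along every generic sequence,*
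$$\omega_K(k,T)=\frac{c_K+o(1)}{2kT(k+T)\log k}.$$
*Moreover, the staircase satisfies $\lambda_3(\Delta)\le(4+o(1))\lambda_2(\Delta)$.*

See Appendix B.3 for the proof. The last statement shows that a global minimizer for $K=2$ need not have the large eigengap that signals two groups.

## 3 Case Study

The examples below are consequences of the results above. No experiments are involved.

**Arithmetic regimes.** Substituting into Theorem 2 gives the following orders.

| Sizes | Order of $kT^2\omega_K$ |
|---|---|
| Consecutive Fibonacci numbers | $K^3/\log(2k/K)$ |
| $T\equiv1\pmod k$ | $K^2$ |
| $T\equiv2\pmod k$, $k$ odd | $1/\log k$ for $K=2$, and $K^2$ for $K\ge3$ |
| $T\equiv b\pmod k$, where $b$ divides $k$ and $b<K$ | $b(K^2-b^2)$ |

In the second row, Proposition 2 shows that the staircase misses the optimum by a factor of order $K$. In the third row, $\omega_3/\omega_2\to\infty$. A jump in the regularizer as $K$ increases can therefore be caused by the matrix dimensions alone.

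**Benchmarks.** The hypothesis class of [Yang et al., 2019] imposes $\Omega_K\le\xi_3$, so it is nonempty exactly when $\xi_3\ge\omega_K$. Their simulation has $(k,T,K)=(100,150,5)$, so $g=50$ and $\omega_5=0$. For School with, say, $k=20$, Proposition 2 gives $\omega_2\approx4.5\times10^{-6}$.

**Maximal correlation.** The maximal correlation $\rho$ of the joint distribution $S$ is the second singular value of $\sqrt{kT}\,S$ [Witsenhausen, 1975]. Thus $1-\rho^2=\lambda_2(M)/\alpha$. Along generic sequences, the most correlated pair of uniform variables on $k$ and $T$ points therefore has $1-\rho^2\sim\pi^2/(2kT\log k)$.

## 4 Conclusion

Uniform marginals forbid more than $\gcd(k,T)$ blocks, and the earlier remainders of the Euclidean algorithm determine the cost of asking for more. We have found this cost up to absolute constants for all sizes, and asymptotically for fixed $K$ and generic coprime sizes. We have not evaluated $c_K$ in closed form for $K\ge3$. The bounds above determine it within a factor of three.

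# Appendix

## A Proofs of the Propositions

### A.1 Proof of Proposition 1

*Proof.* **(a)** Each column of $A$ is a probability vector. The variances of $f$ under these vectors sum to $\alpha|f|^2-|A^\top f|^2=f^\top Mf$.

**(b)** The singular values of $A$ satisfy $\sigma_j^2=\alpha-\lambda_j(M)$. By the singular value decomposition, $T\Delta(S)$ is orthogonally similar to the direct sum of $I_{T-k}$ and the $k$ blocks
$$\begin{bmatrix}\alpha&-\sigma_j\\-\sigma_j&1\end{bmatrix}.$$
Each block has one eigenvalue in $[0,1]$ and one in $[\alpha,\infty)$. Both solve $x(1+\alpha-x)=\lambda_j(M)$, and the left side is increasing on $[0,1]$.

**(c)** Let $y_j\in[0,1]$ be the mass that column $j$ gives to the set. By (a), the cut weight is $\sum_jy_j(1-y_j)$, and $\sum_jy_j=s\alpha$. This concave function is minimized at a vertex of $\{y\in[0,1]^T:\sum_j y_j=s\alpha\}$. A vertex has at most one fractional coordinate, so the minimum is $\phi_s$. $\square$

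### A.2 Proof of Proposition 2

*Proof.* Take $S\in\Pi$ and a unit eigenvector $f\perp\mathbf1$ for $\lambda_2(M(S))$. Order the rows so that $f$ is nonincreasing. For $i<i'$ we have $(f_i-f_{i'})^2\ge\sum_{i\le s<i'}(f_s-f_{s+1})^2$. Proposition 1(c) then gives
$$\lambda_2(M(S))=f^\top M(S)f\ge\sum_{s<k}\phi_s(f_s-f_{s+1})^2.$$
The right side is at least the second eigenvalue of the staircase path. Optimality follows from Proposition 1(b).

If $T\equiv\pm1\pmod k$, then $\phi_s=s(k-s)/k^2$ for $0\le s\le k$. For the staircase,
$$(Mf)_s=\phi_{s-1}(f_s-f_{s-1})+\phi_s(f_s-f_{s+1}).$$
This maps the polynomial $s^d$ to $d(d+1)k^{-2}s^d$ plus terms of lower degree. The eigenvalues are therefore $d(d+1)/k^2$ for $0\le d<k$. Solving $x(1+\alpha-x)=2/k^2$ gives $\omega_2$. $\square$

### A.3 Proof of Proposition 3

*Proof.* We build $A=TS$. Give leg $u$ its own $\ell_u$ rows and $\lfloor\ell_u\alpha\rfloor$ columns, filled as in the upper left corner of the staircase. These columns are full. So are these rows, except that the last one lacks mass $\theta_u=\{\ell_u\alpha\}$. The number of unused columns is
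$$m=T-\sum_u\lfloor\ell_u\alpha\rfloor\ge\sum_u\theta_u.$$

Choose a set $J$ of at most $m$ legs. For each $u\in J$, put all of $\theta_u$ into one unused column, taking distinct columns for distinct legs. The remaining row deficits and column deficits have equal totals, so we can complete $A$ by any coupling of them.

Let $f^u$ attain $\Lambda(\ell_u)$, placed on the rows of leg $u$ and extended by zero. Put $z_u=(f^u_{\ell_u})^2$. By Proposition 1(a),
$$(f^u)^\top Mf^u\le\sum_{s<\ell_u}\phi_s(f^u_s-f^u_{s+1})^2+\big(\theta_u-\theta_u^2\mathbf 1_{u\in J}\big)z_u.$$
The vector $\theta$ lies in $\{y\in[0,1]^K:\sum_u y_u\le m\}$, whose vertices are the indicators of admissible sets $J$. Hence a set $J$ maximizing $\sum_{u\in J}\theta_u^2z_u$ makes this sum at least $\sum_u\theta_u^3z_u$.

Since $\theta_u-\theta_u^3\le2\phi_{\ell_u}$, we obtain $\sum_u(f^u)^\top Mf^u\le2\sum_u\Lambda(\ell_u)$. The $f^u$ are orthonormal, so Ky Fan's principle finishes the proof. $\square$

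## B Proofs of the Theorems

### B.1 Proof of Theorem 1

Put $t=2H(\ell)$ and $P=(I+tM)^{-1}$. As the resolvent of a Laplacian, $P$ is symmetric and entrywise nonnegative, with row sums $1$. The first lemma sorts its entries, following the level-set method of [Talenti, 1976].

**Lemma 1.** *For every vertex $i$, we have $\sum_c\min\{1/\ell,\,2P_{ic}\}\ge1$.*

*Proof.* Let $p$ be column $i$ of $P$, with the vertices relabeled so that $p_1\ge\dots\ge p_k$. For $0\le s\le k$, put
$$\tau_s=\sum_{c>s}p_c,\qquad v_s=1-s/\ell.$$
The vector $p+tMp$ is a standard basis vector. Summing its first $s$ coordinates gives
$$t\gamma_s(p_s-p_{s+1})\le t\sum_{c\le s<c'}w_{cc'}(p_c-p_{c'})\le\tau_s\qquad(1\le s<\ell).\tag{1}$$

Let $m$ minimize $\tau_m/v_m$ over the integers $0\le m<\ell$, and call the minimum $\theta$. We claim that $\theta\ge1/2$. We may assume $\theta<1$, so that $m\ge1$.

The sequence $\tau$ is convex and $v$ is affine, with $\tau_0=v_0$ and $\tau_m<v_m$. Hence $\tau_s\le v_s$ for $s\le m$. Also $\tau_{m+1}\ge\theta v_{m+1}$, which is trivial if $m+1\ge\ell$. Thus $p_{m+1}=\tau_m-\tau_{m+1}\le\theta/\ell$. Summation by parts and (1) now give
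$$1=\sum_{s=1}^ms(p_s-p_{s+1})+mp_{m+1}+\tau_m\le\frac{H(\ell)}t+\frac{\theta m}\ell+\theta v_m=\frac12+\theta.$$

This proves the claim, so $2\tau_s\ge1-s/\ell$ for all $0\le s\le k$. If exactly $s$ entries satisfy $2p_c\ge1/\ell$, the sum in the lemma equals $s/\ell+2\tau_s\ge1$. $\square$

**Proof of Theorem 1.** By Lemma 1, there are numbers $0\le x_{ic}\le\min\{1/\ell,2P_{ic}\}$ with $\sum_cx_{ic}=1$ for every $i$. They form a fractional facility-location solution, and the next step is weak duality for that linear program [Jain and Vazirani, 2001].

Let $V\in\mathbb R^{k\times K}$ contain the first $K$ orthonormal eigenvectors of $M$, and let $F_i$ be its rows. Then $\sum_i|F_i|^2=K$, and $\sum_i\langle F_i,e\rangle^2=1$ for every unit vector $e$. Choose unit vectors $e_c$ with $F_c\in\mathbb Re_c$. By Pythagoras,
$$|F_i|^2\le\langle F_i,e_c\rangle^2+|F_i-F_c|^2.$$
Multiply by $x_{ic}$ and sum over $i$ and $c$:
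$$K\le\frac1\ell\sum_{i,c}\langle F_i,e_c\rangle^2+2\sum_{i,c}P_{ic}|F_i-F_c|^2=\frac k\ell+4\operatorname{tr}\big(V^\top(I-P)V\big).$$
Since $I-P\preceq tM$, the last term is at most $8H(\ell)\sum_{j\le K}\lambda_j(M)$. $\square$

### B.2 Proof of Theorem 2

Put
$$E_K=\min_{S\in\Pi}\sum_{j=1}^K\lambda_j(M(S)),\qquad\Psi(K)=\sum_{j=1}^K\psi(j).$$
Proposition 1(b) gives $\omega_K\asymp kE_K/T^2$. It therefore suffices to prove $k^2E_K\asymp\Psi(K)$.

Write $r_{i-1}=a_ir_i+r_{i+1}$. The convergents $p_i/q_i$ of $\alpha$ are in lowest terms, with $q_{-1}=0$, $q_0=1$ and $q_i=a_iq_{i-1}+q_{i-2}$. For $0\le i\le n$, the standard continued fraction identities give
$$k=q_ir_i+q_{i-1}r_{i+1},\qquad|q_i\alpha-p_i|=\frac{r_{i+1}}k,\qquad\frac k{2r_i}\le q_i\le\frac k{r_i}.\tag{2}$$

The function $\psi$ is nondecreasing on each interval $(r_{i+1},r_i]$, and its denominator drops when $x$ passes a remainder. Hence $\psi$ is nondecreasing on $(0,k]$. Moreover,
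$$\psi(y)\le(y/x)^2\psi(x)\qquad(r_{i+1}<x\le y\le r_i).\tag{3}$$
For an integer $m\in(r_{i+1},r_i]$, at least half of the integers in $(r_{i+1},m]$ are at least $m/2$. So (3) gives
$$(m-r_{i+1})\psi(m)\le8\Psi(m).\tag{4}$$

The next two lemmas use the classical splitting by residues modulo $q_i$; see [Beresnevich et al., 2020] and the work of Kruse discussed there. In both, $x\in(r_{i+1},r_i]$, $p=p_i$, $q=q_i$ and $\eta=r_{i+1}/k$. Thus $\alpha=(p\pm\eta)/q$.

**Lemma 2.** *Let $i<n$ and $\ell=k/x>1$. Then $\phi_s>0$ for $1\le s<\ell$, and with $\gamma_s=\phi_s$ we have $H(\ell)\lesssim k^2/\psi(x)$.*

*Proof.* By (2), $q\le\ell<1/\eta$. For $1\le s<\ell$, the number $s\alpha$ lies strictly between $sp/q$ and $(sp\pm1)/q$, and
$$\|s\alpha\|\ge\frac{s\eta(1-s\eta)}q\ge\frac{s\eta(1-s/\ell)}q>0.$$
So each term of $H(\ell)$ is at most $2q/\eta$.

Call $s$ exceptional if one of those two endpoints is an integer. The exceptional $s$ occupy at most two residue classes modulo $q$, so they contribute $O(\ell/\eta)$.

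In a run of at most $q$ consecutive values of $s$, the other points $\{s\alpha\}$ lie in distinct intervals $(h/q,(h+1)/q)$ with $1\le h\le q-2$. Their values of $1/\phi_s$ therefore sum to $O(q\log2q)$. There are $O(\ell/q)$ runs, and $s(1-s/\ell)\le\ell$. Hence
$$H(\ell)\lesssim\frac\ell\eta+\ell^2\log2q\le\frac{k^2}{x^2}\Big(\frac x{r_{i+1}}+\log\frac{2k}{r_i}\Big)\lesssim\frac{k^2}{\psi(x)}.\qquad\square$$

**Lemma 3.** *Let $i\le n$, and let $\ell$ be an integer with $\ell\ge\max\{q,\,k/(6x)\}$. Then $k^2\Lambda(\ell)\lesssim\psi(x)$.*

*Proof.* If $\phi_s=0$ for some $1\le s\le\ell$, the indicator of $\{1,\dots,s\}$ shows that $\Lambda(\ell)=0$. This covers $i=n$, where $\phi_q=0$.

Otherwise put $m=\lfloor\ell/q\rfloor$ and $u=\lceil mq/2\rceil\ge\ell/4$. Test with the vector that is constant on $\{1,\dots,u\}$ and has decrements $1/\phi_s$ for $u\le s\le\ell$. This gives
$$\frac1{\Lambda(\ell)}\ge u\sum_{s=u}^{\ell}\frac1{\phi_s}\ge\frac\ell4\,\Sigma,\qquad\text{where}\quad\Sigma=\sum_{s=u}^{mq}\frac1{\|s\alpha\|}.$$
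At least $m/2$ multiples of $q$ lie in $[u,mq]$, and each has $\|s\alpha\|\le m\eta$. Thus $\Sigma\ge1/(2\eta)$.

We also claim that $\Sigma\gtrsim\ell\log2q$. Note that $|\alpha-p/q|\le1/q^2$ by (2).

- If $m\ge2$, then $[u,mq]$ contains $\lfloor m/2\rfloor$ disjoint runs of $q$ consecutive integers. In each run, the points $s\alpha$ modulo $1$ are matched, within distance $1/q$, to $q$ equally spaced points. Each run thus contributes at least $\sum_{h=1}^qq/(h+1)\gtrsim q\log2q$.
- If $m=1$, then $\|s\alpha\|\le\|sp/q\|+1/q$ on $[u,q]$. By the symmetry $s\mapsto q-s$, the quantity $\|sp/q\|$ takes every value $h/q$ with $0\le h\le q/2$ there. So $\Sigma\ge\sum_{0\le h\le q/2}q/(h+1)\gtrsim q\log2q$.

The claim follows because $mq\ge\ell/2$. Finally, $\ell\ge k/(6x)$ and $2q\ge k/r_i$ give
$$\frac1{\Lambda(\ell)}\gtrsim\frac\ell\eta+\ell^2\log2q\gtrsim\frac{k^2}{\psi(x)}.\qquad\square$$

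**Lower bound.** Theorem 1, Proposition 1(c) and Lemma 2 give
$$(K-x)\psi(x)\lesssim k^2E_K\qquad(0<x<K),\tag{5}$$
the case $x\le g$ being trivial.

Since $r_{i+2}<r_i/2$, the remainders cut $(K/2,K]$ into at most three intervals $(u,v]$. Each contains at most $2(v-u)$ integers. Its midpoint $x$ satisfies $v-u\le2(K-x)$, and $\psi(v)\le4\psi(x)$ by (3). By (5), each interval contributes $O(k^2E_K)$ to $\Psi(K)$. Monotonicity of $\psi$ now gives
$$\Psi(K)\le2\sum_{K/2<j\le K}\psi(j)\lesssim k^2E_K.$$

**Upper bound.** Call $k^2\Lambda(\ell)$ the cost of a leg of length $\ell$. By Proposition 3, it suffices to find $K$ legs of total length at most $k$ and total cost $O(\Psi(K))$. Here we also allow $K=1$. Let $r_{i+1}<K\le r_i$.

*Case 1: $K=r_i$.* Take $r_{i+1}$ legs of length $q_i+q_{i-1}$ and $r_i-r_{i+1}$ legs of length $q_i$. By (2) the total length is $k$, and by Lemma 3 every leg costs $O(\psi(r_i))$. If $r_{i+1}\le2r_i/3$, then (4) gives the claim.

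Otherwise $a_{i+1}=1$, so the legs of the first kind have length $q_{i+1}$. Also $r_{i+2}=r_i-r_{i+1}<r_{i+1}/2$. By Lemma 3 and (4), the total cost is
$$\lesssim r_{i+1}\psi(r_{i+1})+(r_i-r_{i+1})\psi(r_i)\lesssim\Psi(r_i).$$

*Case 2: $K\ge2r_{i+1}$.* Take $K$ legs of length $\lfloor k/K\rfloor\ge\max\{q_i,k/(2K)\}$. By Lemma 3 and (4), the total cost is $\lesssim K\psi(K)\lesssim\Psi(K)$.

*Case 3: $K<2r_{i+1}$.* Start from the $r_{i+1}$ legs given by Case 1 at index $i+1$. Split each of the $K-r_{i+1}$ longest legs into two parts as equal as possible.

Each split leg has length at least $\max\{q_{i+1},2q_i\}$. This is clear if $a_{i+1}\ge2$. If $a_{i+1}=1$, then $K-r_{i+1}\le r_{i+2}$, so each split leg has length $q_{i+1}+q_i$.

Each part therefore has length at least $\max\{q_i,q_{i+1}/3\}$, and $q_{i+1}/3\ge k/(6K)$ by (2). By Lemma 3 and (4), the total cost is
$$\lesssim\Psi(r_{i+1})+(K-r_{i+1})\psi(K)\lesssim\Psi(K).\qquad\square$$

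### B.3 Proof of Theorem 3

Let $R=\sum_{s=1}^{k-1}1/\phi_s$. Let $\nu$ be the probability measure with mass $1/(R\phi_s)$ at $s/k$. Put $\epsilon=\sup_J\big|\nu(J)-|J|\big|$, where $J$ ranges over the subintervals of $[0,1]$.

**Lemma 4.** *Along a generic sequence, $R\sim2k\log k$ and $\epsilon\to0$.*

*Proof.* Put $\beta=\bar T/k$ and $y=sT\bmod k$. Then $s/k\equiv y\beta\pmod1$ and $1/\phi_s=k/y+k/(k-y)$. Hence $R=2k\sum_{y=1}^{k-1}1/y$, and the $h$-th Fourier coefficient of $\nu$ is
$$\frac{2k}R\sum_{y=1}^{k-1}\frac{\cos(2\pi hy\beta)}y.$$
The terms with $y\le1/\|h\beta\|$ sum to at most $1+\log(1/\|h\beta\|)$ in absolute value. The others sum to $O(1)$ by partial summation, since sums of consecutive cosines are $O(1/\|h\beta\|)$. So the coefficient tends to zero for each fixed $h\ne0$.

Thus $\nu$ converges weakly to Lebesgue measure. The convergence is uniform over intervals because the limit has no atoms. $\square$

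For $S\in\Pi$, write $y_j(S)=kR\,\lambda_j(M(S))$. Proposition 1(b) gives
$$T(k+T)R\,\lambda_j(\Delta(S))\asymp y_j(S),$$
and the two sides agree up to a factor $1+o(1)$ whenever $y_j(S)$ stays bounded. It therefore suffices to prove two statements: some assignments have $\sum_{j\le K}y_j\le c_K+o(1)$, and some minimizers of $\Omega_K$ have $\sum_{j\le K}y_j\ge c_K-o(1)$.

**Upper bound.** Fix a rooted metric tree $\Gamma$ of length $1$. Choose integers $\ell_e=k|e|+O(1)$, one for each edge, with sum $k$. Let $b_e$ be the sum of $\ell_{e'}$ over the edges strictly below $e$.

Give $e$ a copy of the staircase rows $b_e+1,\dots,b_e+\ell_e$, together with a copy of each staircase column supported in these rows. Only the first and last rows can be incomplete. They lack $\{-b_e\alpha\}$ and $\{(b_e+\ell_e)\alpha\}$, respectively. Place the rows along $e$, with the first at its lower endpoint and the last at its upper endpoint. Make the gap between rows $s$ and $s+1$ proportional to $1/\phi_s$.

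At the lower endpoint of $e$, the numbers $b_{e'}+\ell_{e'}$ of the child edges sum to $b_e$. At the root they sum to $k$, and $k\alpha=T$. So the deficits at every vertex sum to an integer. Fill them with that many new columns, supported on the rows at that vertex. By total mass there are now exactly $T$ columns, and we have built some $S\in\Pi$.

By Lemma 4, the gaps are $(1+o(1))/(R\phi_s)$, uniformly in $s$. Likewise, row $b_e+m$ lies at distance $m/k+o(1)$ from the lower endpoint of $e$. Let $u$ be a unit function in the span of the first $K$ eigenfunctions of $\Gamma$, and let $f$ list its values at the rows. The new columns have zero variance. Proposition 1(a) and Cauchy–Schwarz on each gap give the first of the following estimates, and Riemann sums give the second:
$$R\,f^\top Mf\le(1+o(1))\int_\Gamma|u'|^2,\qquad\frac{|f|^2}k\to1.$$
Both are uniform in $u$. By min–max, $\limsup y_j(S)\le\lambda_j(\Gamma)$ for $j\le K$. Taking the infimum over $\Gamma$ proves the upper bound.

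When $\Gamma$ is a single edge, $S$ is the staircase. In particular, the staircase has $\limsup y_3\le4\pi^2$.

**Lower bound.** Since $\Omega_K$ is concave, it has a minimizer $S$ that is a vertex of $\Pi$. The numbers $y_j=y_j(S)$ for $j\le K$ are bounded, by the upper bound.

The bipartite support of $S$ has no cycle, since a cycle would allow perturbations in two opposite directions. It is connected by Proposition 1(c), since $g=1$. So it is a tree. Root it at a row and discard the columns that are leaves.

*Resistances.* Label each edge $e$ by the number $s_e$ of rows below it, and give it resistance $1/(RA_e)$. The column endpoint of $e$ has degree at least two, so $0<A_e<1$. Balancing the mass below $e$ shows that $A_e=\{s_e\alpha\}$ if the lower endpoint is a row, and $A_e=1-\{s_e\alpha\}$ if it is a column.

Along a descending path, edges of the same kind have distinct labels. Since $1/\{s\alpha\}+1/(1-\{s\alpha\})=1/\phi_s$, we conclude:
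$$\text{a descending path with labels in }[s,s']\text{ has resistance at most }\nu\big([\tfrac sk,\tfrac{s'}k]\big)\le\tfrac{s'-s}k+\epsilon.\tag{6}$$

*A metric tree.* Fix a small $\delta>0$, and take $k$ so large that $\epsilon\le\delta$. The root and the edges with $s_e>\delta k$ form a subtree, which we call the skeleton. It has at most $1/\delta$ childless vertices. It therefore splits into at most $2/\delta$ descending paths whose interior vertices have exactly one child in the skeleton.

By (6), each of these paths has resistance at most $1$, and each edge has resistance at most $\delta$. Cut the paths into $O(\delta^{-2})$ segments, each of resistance at most $2\delta$. Attach one extra pendant segment of resistance zero at the root. Let $N=O(\delta^{-2})$ be the total number of segments.

For a row $i$, let $v(i)$ be its lowest ancestor in the skeleton, possibly $i$ itself. Assign $i$ to the segment containing the edge just above $v(i)$, or to the extra segment if $v(i)$ is the root.

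Suppose that segment $\sigma$ receives $km_\sigma$ rows. At an interior vertex $v$ of $\sigma$, the label drops by the number of rows with $v(i)=v$. Hence the labels on $\sigma$ vary by at most $km_\sigma$, and by (6) its resistance is at most $m_\sigma+\epsilon$. Replace each segment by an edge of length $m_\sigma+\epsilon$. This gives a metric tree $\Gamma$ of length $1+N\epsilon$.

*Comparison of eigenvalues.* Let $f$ lie in the span of the first $j\le K$ eigenvectors of $M$, with $|f|^2=k$. Extend it to the columns by $A^\top f$. By Proposition 1(a), its energy in the resistor network is $Rf^\top Mf\le y_j$.

Define $u$ on $\Gamma$ by interpolating $f$ linearly between the ends of each segment, and make it constant on the extra segment. Lengths dominate resistances, so Cauchy–Schwarz gives $\int_\Gamma|u'|^2\le y_j$.

By (6), a row $i$ is joined to $v(i)$ by a path of resistance at most $2\delta$. If $i$ is assigned to $\sigma$, it is therefore within resistance $4\delta$ of both ends of $\sigma$. Hence $|u-f_i|\le2\sqrt{\delta y_j}$ on the whole edge $\sigma$. Give the rows disjoint subintervals of length $1/k$ in their assigned edges. The triangle inequality yields
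$$\Big(\int_\Gamma u^2\Big)^{1/2}\ge1-2\sqrt{\delta y_j}.$$

For small $\delta$, the linear map $f\mapsto u$ is thus injective. By scaling and min–max,
$$\frac{c_K}{(1+N\epsilon)^2}\le\sum_{j=1}^K\lambda_j(\Gamma)\le\sum_{j=1}^K\frac{y_j}{(1-2\sqrt{\delta y_j})^2}.$$
Letting $k\to\infty$ and then $\delta\to0$ gives $\liminf\sum_{j\le K}y_j\ge c_K$. This proves the asymptotic formula.

Finally, the staircase minimizes $\Omega_2$, so it has $y_2\to c_2=\pi^2$. Together with $\limsup y_3\le4\pi^2$, this proves the last assertion. $\square$
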